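# Induced subgraphs of maximum entropy networks and inference of the network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchangeable maximum entropy ensembles can be sparse, despite the Aldous–Hoover theorem, because they are finite. Here we ask how much of a network must be observed before its finiteness can be noticed. We consider all ensembles of simple networks on $N$ nodes whose probability depends only on the multiset of degrees, at any density and with no degree cutoff. We prove that the subgraph induced by $n$ nodes is within total variation $O(n^{3/2}\ln N/N)$ of a sample from an infinite exchangeable fitness model. The resulting scale $N^{2/3}$ is optimal for this class, up to logarithms. For bounded average degree and $n\ll N^{2/3}/\ln N$, the infinite model can be taken to be a mixture of logistic latent variable models. Such samples therefore give no upper bound on $N$ when the degree distribution is unknown. We also compute the relative entropy between the sampled microcanonical and canonical ensembles, for every degree sequence and every sampling probability $p$, with error $O(p^2K\ln^3N)$, where $K$ is the maximum degree. Finally, for $n\gg N^{2/3}$ we estimate the size of a microcanonical network consistently, provided no node is isolated, $K\ln N\ll n$, and the degrees of the sampled nodes are known up to a common factor.

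## I. INTRODUCTION

Networks are rarely observed in full, and maximum entropy ensembles are the standard null models for the missing part. When the constraints are the degrees, there are two such ensembles. The microcanonical ensemble fixes the degrees exactly. The canonical ensemble, or $\beta$-model, fixes them on average and has independent links [1,2].

By the Aldous–Hoover theorem [3], an infinite exchangeable network is dense or empty. Bianconi [4,5] avoided this obstruction by working with finite exchangeable ensembles. In Ref. [5] she made the number of nodes $N$ random and derived its posterior given an induced subgraph. That calculation takes the distribution of the degrees, or of the latent variables, as known. For hard constraints it also needs a structural cutoff, of order $\sqrt N$, on the degrees. This leaves a basic question open: what does the subgraph itself reveal about the size of the network?

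For general exchangeable networks, finite versions of the Aldous–Hoover theorem approximate a sample of $n$ nodes by an infinite model with error of order $n^2/N$ [6,7]. They are silent beyond $n\sim\sqrt N$, where a sample of a sparse network only begins to contain links. Infinite exchangeable models that depend only on the degrees are discussed in Ref. [8].

Finite size is closely related to the non-equivalence of the two ensembles. Their entropies differ by an extensive term, found by Anand and Bianconi [9] and analysed under a structural cutoff in Ref. [10]. Dense sequences with link probabilities bounded away from 0 and 1 are treated in Refs. [11,12]. For arbitrary sequences with $L$ links, Mehrdad [13] recently bounded the difference by $O(N\ln N\ln(2+L/N))$. Subgraphs of the microcanonical ensemble have been studied under conditions on the maximum degree [14,15], and compared with the canonical ensemble under regularity conditions [16].

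Here we prove a finite Aldous–Hoover theorem for all degree-constrained ensembles that reaches $n\ll(N/\ln N)^{2/3}$ (Theorem 2), and we show that the exponent $2/3$ cannot be raised. We extend the Anand–Bianconi formula to every sampling probability and every degree sequence, with an error controlled by the maximum degree (Theorem 1). For sparse networks this identifies the infinite model as a mixture of the latent variable models of Ref. [5] (Theorem 3). [Note that our networks are simple. The explicit formulas for randomly matched stubs concern multigraphs, and do not transfer to simple networks beyond the structural cutoff. We use no asymptotic enumeration formula.]

Finally, we turn to inference. Estimators of $N$ are available when the true degrees of the sampled nodes are observed [17]. We show that, from the induced subgraph alone, $N$ cannot be bounded in the ranges above. When only relative degrees are known, we give a consistent estimator for $n\gg N^{2/3}$, under the conditions of Theorem 4.

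## II. THE NETWORK ENSEMBLES WITH GIVEN DEGREES

All networks are simple, with $N\ge2$ nodes and adjacency matrix $\mathbf a$. A graphical degree sequence $\mathbf k$ has maximum $K$ and $L=\frac12\sum_ik_i$ links. We put $\ell=1+\ln N$, and $C$ denotes an absolute constant that may change from line to line.

We write $D$ for relative entropy and $d_{\rm TV}$ for total variation distance, so that $d_{\rm TV}\le\sqrt{D/2}$ by Pinsker's inequality. For Bernoulli laws, $h(x)$ is the entropy and $d(x\|y)$ the relative entropy.

1. *The microcanonical ensemble* $\mu$ is uniform on the $\mathcal N$ networks with degree sequence $\mathbf k$. Its entropy is $\Sigma=\ln\mathcal N$. Given the rows of $\mathbf a$ for some set of nodes, the network on the other nodes is again microcanonical.

2. *The canonical ensemble* $\nu$ has independent links with probabilities $q_{ij}$. Let $\mathcal P$ be the polytope of symmetric matrices with zero diagonal, entries in $[0,1]$ and row sums $\mathbf k$. Then $\mathbf q$ is the unique maximizer of $\sum_{i<j}h(q_{ij})$ on $\mathcal P$. The maximum is denoted by $S$.

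3. *An exchangeable maximum entropy ensemble* is a law in which the probability of a network depends only on its multiset of degrees. Equivalently, it is a mixture of randomly relabelled microcanonical ensembles. At fixed $N$, both ensembles of Ref. [5] are of this kind.

4. *A fitness model* (compare Ref. [18]) is an infinite exchangeable network built as follows. Draw a random symmetric function $W:[0,1]^2\to[0,1]$, nonincreasing in each argument. Draw independent uniform variables $u_1,u_2,\dots$, and link each pair independently with probability $W(u_i,u_j)$. The model is *logistic* if
$$W(u,u')=\frac{x(u)x(u')}{1+x(u)x(u')}$$
for a random function $x\ge0$. In our constructions $W$ is drawn from a finite list of step functions.

In a logistic model, given the values $x_i=x(u_i)$, the probability of a network is proportional to $\prod_ix_i^{k_i}$. Its restriction to any finite number of nodes is therefore an exchangeable maximum entropy ensemble. The choice $x_i=\theta_i/\sqrt N$ gives the latent variable model of Ref. [5].

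## III. MARGINAL PROBABILITY OF A LINK

In place of a structural cutoff we use only that nodes of higher degree are more likely neighbours. The facts in this section are essentially standard. We order the nodes so that $k_1\ge\dots\ge k_N$.

### A. The case of the canonical ensemble

**Lemma 1.**

(a) If $q_{ij}\in\{0,1\}$, this entry is constant on $\mathcal P$. Every $\mathbf b\in\mathcal P$ satisfies
$$\sum_{i<j}\big[b_{ij}\ln q_{ij}+(1-b_{ij})\ln(1-q_{ij})\big]=-S.$$
In particular $D(\mu\|\nu)=S-\Sigma$.

(b) Off the diagonal, $\mathbf q$ is a limit of matrices $x_ix_j/(1+x_ix_j)$.

(c) For all $i\neq j$ we have $q_{ij}\le 2k_i/j$.

*Proof.* The slope of $h$ is infinite at 0 and 1, which gives the first assertion of (a). Hence $\mathbf q+\epsilon(\mathbf b-\mathbf q)\in\mathcal P$ for small $\epsilon$ of either sign. The derivative of the entropy at $\epsilon=0$ vanishes, and this is the identity.

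For (b), change the row sums to $(1-\epsilon)k_i+\epsilon(N-1)/2$. The matrix $(1-\epsilon)q_{ij}+\epsilon/2$ is then feasible, so the maximizer has all entries in $(0,1)$. By Lagrange multipliers it has the stated form. Any limit point as $\epsilon\to0$ lies in $\mathcal P$ and has entropy at least $S$, so it equals $\mathbf q$.

For (c) we may take $N\ge3$. In these approximating matrices a larger $x_j$ gives a strictly larger row sum. Thus $q_{iv}\ge q_{ij}$ for all $v\le j$ with $v\ne i$. There are at least $j/2$ such $v$, and row $i$ sums to $k_i$. ∎

### B. The case of the microcanonical ensemble

**Lemma 2.** Let $i,j,x$ be distinct nodes with $k_x\ge k_j$. Let $E_0$ be a possibly empty set of pairs that does not contain $ij$ and does not touch $x$. Then
$$\mu(E_0\cup\{ij\}\subset G)\le\mu(E_0\cup\{ix\}\subset G).$$

*Proof.* Condition on the links avoiding $\{j,x\}$, on $a_{jx}$, and on $a_{vj}+a_{vx}$ for every other node $v$. Let $U$ be the set of nodes for which this sum is 1. It is split uniformly at random into neighbours of $j$ and neighbours of $x$, and the second part is larger by $k_x-k_j$.

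Conditioning also on $E_0\subset G$ only forces some nodes of $U\setminus\{i\}$ into the first part. So if $i\in U$, it falls in the second part with probability at least $1/2$. If $i\notin U$, then $a_{ij}=a_{ix}$. ∎

## IV. THE RELATIVE ENTROPY OF SAMPLED NETWORKS

Keep each node independently with probability $p$. Let $\hat V$ be the set of sampled nodes and $\hat G$ the induced subgraph. Let $\mu_{\hat V}$ and $\nu_{\hat V}$ be the laws of $\hat G$ in the two ensembles, and define
$$F(p)=\mathbb E\,D(\mu_{\hat V}\|\nu_{\hat V}),\qquad \psi_k(p)=D\big({\rm Bin}(k,p)\,\|\,{\rm Poi}(kp)\big),\qquad\Psi=\sum_i\psi_{k_i}.$$

**Theorem 1.** For every graphical degree sequence and every $p\in[0,1]$,
$$\big|F(p)-p\,\Psi(p)\big|\le C\,p^2K\ell^3. \tag{1}$$

The formula has a simple reading. Each sampled node contributes the divergence between its binomial sampled degree and a Poisson variable with the same mean.

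At $p=1$ we obtain
$$S-\Sigma=\Omega+O(K\ell^3),\qquad \Omega=\Psi(1)=\sum_i\ln\frac{k_i!\,e^{k_i}}{k_i^{k_i}}\le N\ell .$$
So the Anand–Bianconi formula has error $o(N)$ whenever $K=o(N/\ell^3)$. This includes scale-free networks with natural cutoff and any exponent $\gamma>2$. The star network has $S=\Sigma=0$ and $\Omega\ge K$, so an error of order $K$ is unavoidable.

The proof needs one counting estimate, which is derived in the Appendix.

**Proposition 1.** For every graphical degree sequence, $S-\Sigma\le\Omega+CK\ell^2$.

We reveal the links in random order, as in Radhakrishnan's proof of Brégman's theorem [19]. Up to a small correction, this writes $S-\Sigma$ as $\Omega$ plus a nonnegative remainder. Proposition 1 forces the remainder to be small on average. A convexity argument then shows that it is small throughout the early part of the process, which is the part that the sample sees.

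Isolated nodes affect neither $F$ nor $\Psi$, so in the proof we assume that all $k_i\ge1$.

### A. The contribution of a single node

With $\kappa\sim{\rm Bin}(k,t)$ we have
$$\psi_k(t)=\mathbb E\ln\frac{k!}{(k-\kappa)!\,k^\kappa}+k(1-t)\ln(1-t)+kt .$$
Differentiating, and writing $Z\sim{\rm Bin}(k,1-t)$, gives
$$\psi_k'(t)=k\,\mathbb E\ln\frac{1+{\rm Bin}(k-1,1-t)}{(1-t)k}=\frac1{1-t}\,\mathbb E\Big[Z\ln\frac{Z}{\mathbb EZ}\Big]. \tag{2}$$
The first expression is at most $t/(1-t)$, because $\ln y\le y-1$. The second is at least $t/2$, because $(z\ln z)''\ge1/k$ on $(0,k]$. Hence
$$p^2/4\le\psi_k(p)\le p^2\qquad(k\ge1,\ p\le1/2). \tag{3}$$

Put $p_*=1-N^{-3}$. Eq. (2) also gives $0\le\Psi'(t)\le N^2\ln\frac1{1-t}$. Therefore
$$p\Psi(p)=\Omega+O(1)\qquad(p_*\le p\le1). \tag{4}$$

### B. Decomposition of the relative entropy

Give the nodes independent uniform times $\tau_v\in[0,1]$, independent of $G\sim\mu$, and take $\hat V=\{v:\tau_v<p\}$. Order the pairs first by their earlier time and then by their later time.

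Fix an ordered pair $(i,j)$ and condition on $\tau_i=s$ and $\tau_j=t$, with $s<t$. Let
$$A=\{v\ne i,j:\tau_v<s\},\qquad B=\{v\ne i,j:\tau_v<t\}.$$
The pairs preceding $ij$ are those touching $A$ and the pairs $iv$ with $v\in B$.

Let $m_{ij}$ be the probability of $a_{ij}=1$ given $A$, $B$ and all preceding entries. Let $\tilde m_{ij}$ be its probability given the times and only the preceding entries inside $\hat V$. Since $G$ is independent of the times, $\tilde m_{ij}$ is a conditional expectation of $m_{ij}$.

Write $\int_p$ for integration over $0<s<t<p$. The chain rule and convexity give
$$F(p)=\int_p\sum_{i\ne j}\mathbb E\,d(\tilde m_{ij}\|q_{ij})\le\int_pI,\qquad I(s,t)=\sum_{i\ne j}\mathbb E\,d(m_{ij}\|q_{ij}), \tag{5}$$
with equality for $p=1$.

Define the residual degrees and their normalized product,
$$r_i=k_i-\sum_{v\in B}a_{iv},\qquad r_j=k_j-\sum_{v\in A}a_{jv},\qquad\rho_{ij}=\frac{r_i}{(1-t)k_i}\cdot\frac{r_j}{(1-s)k_j}.$$
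These are determined by either of the two conditionings.

The function $\phi(x,y)=x\ln(x/y)-x+y$ is nonnegative and jointly convex. It satisfies
$$d(m\|q)=\phi(m,q\rho)+\phi(1-m,1-q)+m\ln\rho-q(\rho-1). \tag{6}$$
We apply this to $m_{ij}$ and $\tilde m_{ij}$. Both vanish when $q_{ij}\rho_{ij}=0$ and equal 1 when $q_{ij}=1$, so all terms are finite with the convention $0\ln0=0$.

In both cases the term $m\ln\rho$ has expectation $\mathbb E[a_{ij}\ln\rho_{ij}]$. Given $G$ with $a_{ij}=1$, the variable $r_i$ has law $1+{\rm Bin}(k_i-1,1-t)$, and similarly for $r_j$. By Eq. (2),
$$\sum_{i\ne j}\mathbb E[a_{ij}\ln\rho_{ij}]=\Psi'(s)+\Psi'(t),\qquad\int_p\big[\Psi'(s)+\Psi'(t)\big]=p\Psi(p).$$

The other terms of Eq. (6) define
$$J(s,t)=\sum_{i\ne j}\mathbb E\big[\phi(m_{ij},q_{ij}\rho_{ij})+\phi(1-m_{ij},1-q_{ij})\big]\ge0,\qquad R(s,t)=\sum_{i\ne j}q_{ij}(\mathbb E\rho_{ij}-1).$$
Thus $I=J+\Psi'(s)+\Psi'(t)-R$.

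To bound $R$, let $c_{ij}$ be the number of common neighbours of $i$ and $j$. Given $G$, the residual degrees have means $(1-t)k_i+ta_{ij}$ and $(1-s)k_j+sa_{ij}$, and covariance $c_{ij}s(1-t)$. Hence
$$0\le\mathbb E[\rho_{ij}|G]-1\le\frac1{(1-s)(1-t)}\Big[\frac{a_{ij}}{k_i}+\frac{a_{ij}}{k_j}+\frac{a_{ij}+c_{ij}}{k_ik_j}\Big].$$
Lemma 1(c) and $\sum_{i\neq j}c_{ij}\le Kk_j$ give
$$\sum_{i\ne j}\frac{q_{ij}a_{ij}}{k_i}\le2\sum_j\frac{k_j}j\le2K\ell,\qquad\sum_{i\ne j}\frac{q_{ij}c_{ij}}{k_ik_j}\le2K\ell .$$
Therefore
$$0\le R(s,t)\le\frac{8K\ell}{(1-s)(1-t)},\qquad\int_pR\le4K\ell\ln^2(1-p)\le Cp^2K\ell^3\quad(p\le p_*). \tag{7}$$

Now insert Eq. (6) in Eq. (5). For the lower bound use $\tilde m_{ij}$ and drop the $\phi$ terms. For the upper bound use $m_{ij}$ and drop $R$. This yields
$$-Cp^2K\ell^3\le F(p)-p\Psi(p)\le\int_pJ\qquad(p\le p_*). \tag{8}$$

### C. The remainder

We have $I\ge0$ and $\int_1I=S-\Sigma$. Proposition 1 and Eqs. (4) and (7) then give
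$$\int_{p_*}J\le(S-\Sigma)-p_*\Psi(p_*)+\int_{p_*}R\le CK\ell^3. \tag{9}$$
This proves Eq. (1) for $1/2\le p\le p_*$. For $p\ge p_*$, use $F(p_*)\le F(p)\le S-\Sigma$ together with Eq. (4) and Proposition 1.

It remains to show that $J(s,t)\le CK\ell^3$ for every $s<t\le1/2$. Take $1/2\le\beta\le\alpha\le1$ and new independent uniform variables $y_v$, for $v\ne i,j$. Put
$$A'=A\cup\{v:y_v>\alpha\},\qquad B'=B\cup\{v:y_v>\beta\}.$$
These sets have the joint law corresponding to the times $s'=1-\alpha(1-s)$ and $t'=1-\beta(1-t)$. We drop the indices $ij$ and use primes for the quantities defined from $A'$ and $B'$.

Let $\mathcal F$ be the information defining $m$. The entries revealed for $m'$ include those revealed for $m$, and all four sets are independent of $G$. So $\mathbb E[m'|\mathcal F]=m$.

Residual degrees can only decrease, so $\rho'\le4\rho$. In the expansion of $r_ir_j$, each term survives in $r_i'r_j'$ with probability at least $\alpha\beta$. Thus $\bar\rho=\mathbb E[\rho'|\mathcal F]$ satisfies $\rho\le\bar\rho\le4\rho$.

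For $0<y\le\bar y\le4y$, the inequality $\phi(m,\bar y^2/y)\ge0$ gives $m\ln(\bar y/y)\le\phi(m,\bar y)+4(\bar y-y)$. Hence
$$\phi(m,y)=\phi(m,\bar y)+m\ln(\bar y/y)-(\bar y-y)\le2\phi(m,\bar y)+3(\bar y-y).$$
Apply this with $y=q\rho$ and $\bar y=q\bar\rho$; if $y=0$, all terms vanish. Then apply Jensen's inequality to both $\phi$ terms of $J$. We obtain
$$J(s,t)\le2J(s',t')+3\big[R(s',t')-R(s,t)\big]\le2J(s',t')+CK\ell .$$
As $(\alpha,\beta)$ varies, $(s',t')$ covers a subset of $\{s'<t'\le3/4\}$ of area at least $1/32$. Averaging over this subset and using Eq. (9) gives $J(s,t)\le CK\ell^3$. With Eq. (8), this proves Theorem 1. ∎

We will also need samples of fixed size. Let $F_n$ be the mean relative entropy on a uniformly random set of $n$ nodes. It is nondecreasing in $n$, and ${\rm Bin}(N,n/N)$ has median $n$, so $F_n\le2F(n/N)$. At most $2L$ nodes are not isolated. Eqs. (1) and (3) therefore give
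$$F_n\le C\big(p^3L+p^2K\ell^3\big),\qquad p=n/N\le1/2. \tag{10}$$

## V. FROM FINITE TO INFINITE EXCHANGEABLE ENSEMBLES

For an ensemble $\mathbb P$ we write $\mathbb P_n$ for the law of the subgraph induced by its first $n$ nodes.

### A. The case of arbitrary density

**Theorem 2.** For every exchangeable maximum entropy ensemble $\mathbb P$ on $N$ nodes and every $n\le N$, there is a fitness model $\mathbb Q$ such that
$$d_{\rm TV}(\mathbb P_n,\mathbb Q_n)\le C\,\frac{n^{3/2}\,\ell}{N}. \tag{11}$$

The general bound $n^2/N$ is the probability that sampling with replacement repeats a node. In the range of Theorem 2 there can be many repetitions. The next lemma shows that monotonicity makes them invisible.

**Lemma 3.** Let $W$ be a symmetric $M\times M$ matrix with entries in $[0,1]$, nonincreasing in each index, and let $2\le n\le M$. Draw $x_1,\dots,x_n$ uniformly from $\{1,\dots,M\}$, and link $i$ and $j$ independently with probability $W(x_i,x_j)$. Let $P$ and $Q$ be the laws of this network for draws without and with replacement. Then
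$$D(P\|Q)\le C\,n^3(1+\ln M)^2/M^2.$$

*Proof.* Take independent uniform variables $U_{ij}$, and link $ij$ when $U_{ij}\le W(x_i,x_j)$. We reveal the positions $x_i$ only as precisely as is needed to determine the network.

Let $\Pi_0$ consist of the single interval $\{1,\dots,M\}$. Obtain $\Pi_{r+1}$ by cutting every non-singleton interval of $\Pi_r$ into two intervals as equal as possible. While $2^r<M$, the partition $\Pi_r$ has $2^r$ intervals, each of length between $M/2^{r+1}$ and $M/2^{r-1}$. Once $2^r\ge M$, all intervals are singletons.

Let $I_i\in\Pi_r$ be the interval containing $x_i$. Call the pair $ij$ *open* at level $r$ if
$$\min_{I_i\times I_j}W<U_{ij}\le\max_{I_i\times I_j}W .$$
Call a node *active* if it belongs to an open pair. A pair open at level $r+1$ is open at level $r$.

First reveal all $U_{ij}$. At stage $r=0,1,\dots$, reveal the level-$(r+1)$ interval of each node active at level $r$. By induction, the record before stage $r$ determines the open pairs at level $r$, the level-$r$ intervals of the active nodes, and the status of every pair that is not open. The final record therefore determines the network. It suffices to bound the relative entropy of the records, which we do stage by stage.

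The position vectors consistent with the record before stage $r$ form a product of intervals of levels at most $r$. This set is invariant under permutations within the intervals of $\Pi_r$. So, given the record, the positions of the $b_I$ active nodes in $I\in\Pi_r$ form a uniform sample from $I$, independently for different $I$. This sample is without replacement under $P$ and with replacement under $Q$.

Stage $r$ reveals in which half of $I$ each of these nodes lies. We bound its cost as in Stam [20]. Let $|I|\ge2$, and let $\theta$ be the fraction of $I$ in the first half. After $j$ draws without replacement, the remaining fraction has mean $\theta$ and variance $\theta(1-\theta)j/[(|I|-1)(|I|-j)]$. Since $d(y\|\theta)\le(y-\theta)^2/[\theta(1-\theta)]$, the interval contributes at most
$$\sum_{j<b_I}\frac{j}{(|I|-1)(|I|-j)}\le8(1+\ln M)\frac{b_I(b_I-1)}{|I|^2}. \tag{12}$$
For $b_I\le|I|/2$ this is immediate. Otherwise the sum is at most $1+\ln M$, and $b_I(b_I-1)\ge|I|^2/8$.

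It remains to count pairs of active nodes in a common interval. If $I$ precedes $I'$ and $\tilde I$ precedes $\tilde I'$, then $\max_{I'\times\tilde I'}W\le\min_{I\times\tilde I}W$. So, for a given value of $U_{ij}$, each diagonal of the $2^r\times2^r$ grid contains at most one rectangle in which $ij$ is open. There are at most $2^{r+1}$ such rectangles, and at most one lies on the main diagonal.

Under $P$, two given nodes fall in prescribed intervals with probability at most $C4^{-r}$. For three nodes the bound is $C8^{-r}$. Hence
$$\mathbb E\sum_Ib_I(b_I-1)\le n^2\Pr(I_1=I_2,\ 12\text{ open})+n^3\Pr(I_1=I_2,\ 13\text{ open})\le Cn^34^{-r}.$$
By Eq. (12), each stage contributes at most $C(1+\ln M)n^3/M^2$. There are $\lceil\log_2M\rceil$ stages. ∎

*Proof of Theorem 2.* A mixture of fitness models is a fitness model, so we may fix $\mathbf k$ and sample $n$ random nodes of $G\sim\mu$. We may assume $2\le n\le N/4$, since otherwise the bound is trivial.

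We first make the links almost independent by conditioning. This is a version of the pinning argument of Ref. [21], in which whole rows are pinned.

Let $v_1,\dots,v_N$ be an independent uniform ordering of the nodes. Let $\mathcal F_t$ consist of $v_1,\dots,v_t$ and their rows in $\mathbf a$. For $0\le t\le N-2$, let $\eta_t$ be the conditional entropy of $a_{v_{N-1}v_N}$ given $\mathcal F_t$ and the ordering. Any other two positions after $t$ give the same value, and $\eta_t$ is nonincreasing.

The matrix of link marginals of $\mu$ lies in $\mathcal P$, so $\binom N2\eta_0\le S$. Revealing the rows one by one gives $\Sigma\le\sum_t(N-1-t)\eta_t$. By Proposition 1,
$$\sum_{t=0}^{N-2}(N-1-t)(\eta_0-\eta_t)\le S-\Sigma\le CN\ell^2 .$$
Keeping only the terms with $t\ge\lfloor N/2\rfloor$ gives $\eta_0-\eta_{\lfloor N/2\rfloor}\le C\ell^2/N$. This range contains at least $N/(4n)$ consecutive windows of length $n$. So some $t\le N/2-n$ satisfies
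$$\eta_t-\eta_{t+n}\le Cn\ell^2/N^2 .$$

Take $v_{t+1},\dots,v_{t+n}$ as the sample. For any sampled pair, every other sampled pair touches one of the other $n-2$ sampled nodes. By the chain rule, the entropy of the sampled network given $\mathcal F_t$ and the ordering is therefore at least $\binom n2\eta_{t+n-2}$. Its mean relative entropy from the product of its conditional marginals is thus at most
$$\binom n2(\eta_t-\eta_{t+n})\le Cn^3\ell^2/N^2 .$$

Given $\mathcal F_t$, the network on the remaining $M=N-t\ge N/2$ nodes is microcanonical. Order these nodes by decreasing residual degree, and let $W_{ij}$ be their link marginals. By Lemma 2, each row of $W$ is nonincreasing off the diagonal. Setting $W_{ii}=W_{i,i+1}$ for $i<M$ and $W_{MM}=0$ makes $W$ nonincreasing in each index.

Lemma 3 now lets us replace sampling without replacement by sampling with replacement. The latter is the fitness model whose step function is $W$. Pinsker's inequality, the triangle inequality and an average over $\mathcal F_t$ give Eq. (11). ∎

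### B. The case of sparse networks

For sparse networks the infinite model can be chosen inside the maximum entropy class.

**Theorem 3.** Let $\mathbb P$ be an exchangeable maximum entropy ensemble on $N$ nodes with expected average degree $\langle k\rangle$. For every $n\le N$ there is a logistic fitness model $\mathbb Q$ such that
$$d_{\rm TV}(\mathbb P_n,\mathbb Q_n)\le C\,\langle k\rangle^{1/3}\frac{n\,\ell}{N^{2/3}} . \tag{13}$$

There is no assumption on the maximum degree or on higher moments of the degrees.

*Proof.* By Jensen's inequality it suffices to fix $\mathbf k$ and prove the bound $C\delta$, where $p=n/N$ and $\delta=pL^{1/3}\ell$. We may assume $L\ge1$, $n\ge2$ and $\delta\le1/4$.

Call the $H=\lfloor L^{1/3}\ell\rfloor\le N/8$ nodes of highest degree the hubs. The sample contains a hub with probability at most $Hp\le\delta$. Otherwise it is a uniform sample of the other $M=N-H$ nodes.

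Condition on the rows of the hubs. The remaining network is microcanonical, with at most $L$ links and maximum degree $K'\le2L/H\le4L^{2/3}/\ell$. By Eq. (10), replacing it by its canonical ensemble costs relative entropy at most $C(p^3L+p^2K'\ell^3)\le C\delta^2$. The cost in total variation is at most $C\delta$.

By Lemma 1(b) we may replace the canonical probabilities by $W_{ij}=x_ix_j/(1+x_ix_j)$ at a further cost of at most $\delta$. We choose the approximation so close that the off-diagonal row sums are at most $K'+1$ and add up to at most $3L$. The same formula defines $W_{ii}$. If $x_1$ is the largest value, then
$$\sum_iW_{ii}\le1+\sum_{i\ne1}W_{1i}\le K'+2.$$

Finally we couple the two ways of sampling. Draw $X_1,\dots,X_n$ independently and uniformly from the $M$ nodes. Set $X'_i=X_i$ unless this node is among $X'_1,\dots,X'_{i-1}$. In that case let $X_i'$ be a uniformly random unused node.

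The event $(X_i,X_j)\ne(X_i',X_j')$ has probability at most $2n/M$ and is invariant under relabelling of the $M$ nodes. Given this event, $(X'_i,X'_j)$ is a uniform pair of distinct nodes. The same holds for $(X_i,X_j)$ given also $X_i\ne X_j$. Generating the links from common uniform variables, the two networks differ with probability at most
$$\binom n2\Big[\frac{2n}M\cdot\frac{6L}{M(M-1)}+\frac{K'+2}{M^2}\Big]\le C\delta^2 .$$
The network built from the $X_i$ is a sample of a logistic fitness model. Averaging over the rows of the hubs completes the proof. ∎

### C. Optimality of the exponent

**Proposition 2.** Let $\mathbb P$ be the uniform perfect matching on $N$ nodes, and let $n/N^{2/3}\to\infty$. Then $d_{\rm TV}(\mathbb P_n,\mathbb Q_n)\to1$, uniformly over all infinite exchangeable networks $\mathbb Q$.

*Proof.* Let $A$ be the first $\lfloor n/2\rfloor$ nodes. Let $Z$ count the other sampled nodes that have a neighbour in $A$. Put $z=|A|(n-|A|)/[2(N-1)]$, so that $z^2/n\to\infty$. Consider the event that $Z\ge z$ and that the first neighbours in $A$ of these $Z$ nodes are all distinct.

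In the matching, $Z$ has mean $2z$ and variance at most $2z+8z^2/(N-3)$, and distinctness is automatic. So the event has probability tending to 1.

Under $\mathbb Q$, the vectors $(a_{ji})_{i\in A}$, $j\notin A$, form an infinite exchangeable sequence. By de Finetti's theorem, given the directing measure and $Z$, the $Z$ first neighbours are independent and identically distributed in $A$. The probability that they are distinct is largest for the uniform law. So the event has probability at most $e^{-z(z-1)/n}\to0$. ∎

## VI. ESTIMATION OF THE NETWORK SIZE GIVEN AN INDUCED SUBGRAPH

### A. Samples below the threshold

An *upper confidence bound* is a function $N^+\in[n,\infty]$ of the subgraph induced by $n$ uniformly random nodes. It is *valid* for a class of ensembles if, in each of them, it is at least the true size with probability at least $1-\varepsilon$.

**Corollary 1.** Let $\mathbb P$ be an exchangeable maximum entropy ensemble on $N$ nodes.

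(a) If $N^+$ is valid for all finite exchangeable ensembles with at least $n$ nodes, then
$$\mathbb P(N^+=\infty)\ge1-\varepsilon-Cn^{3/2}\ell/N.$$

(b) If $N^+$ is valid only for the maximum entropy ensembles among them, then
$$\mathbb P(N^+=\infty)\ge1-\varepsilon-C\langle k\rangle^{1/3}n\ell/N^{2/3}.$$

*Proof.* Take $\mathbb Q$ from Theorem 2 or Theorem 3, respectively. For every $N^*\ge n$, its restriction to $N^*$ nodes belongs to the class and has sample law $\mathbb Q_n$. So $\mathbb Q(N^+\ge N^*)\ge1-\varepsilon$. Let $N^*\to\infty$ and apply Eq. (11) or Eq. (13). ∎

In Bayesian terms, suppose $\langle k\rangle$ is bounded and $n\ll N^{2/3}/\ell$. For every $N^*>N$ there is then a maximum entropy ensemble on $N^*$ nodes whose Bayes factor against the true ensemble tends to 1 in probability.

This is consistent with Ref. [5]. There the prior fixes $\langle k\rangle$, and the number of sampled links, $\hat L\approx n^2\langle k\rangle/(2N)$, is informative about $N$. In this range, any upper limit on the size rests on prior information of that kind.

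### B. Samples above the threshold

We return to sampling each node with probability $p$. Let $\kappa_i$ be the number of sampled neighbours of node $i$. Suppose that for each sampled node we know a weight $w_i=ck_i$, with $c>0$ unknown. For regular networks this is no additional information. Define
$$Y=\sum_{i\in\hat V}\frac{(\kappa_i-pk_i)^2-\kappa_i}{pk_i},\qquad N_{\rm est}=\frac{2\hat L\,|\hat V|^2}{4\hat L^2-\big(\sum_{i\in\hat V}w_i\big)\sum_{i\in\hat V}\kappa_i(\kappa_i-1)/w_i}.$$
The estimator involves neither $p$ nor $c$. It is a network analogue of the moment estimator for the number of trials of a binomial law [22].

**Theorem 4.** Suppose that all $k_i\ge1$, that $p^3N\to\infty$, and that $K\ell=o(pN)$. In the microcanonical ensemble, $Y/(p^2N)\to-1$ and $N_{\rm est}/N\to1$ in probability. In the canonical ensemble, $Y/(p^2N)\to0$ in probability.

*Proof.* Let $\xi_v$ be the indicator of $v\in\hat V$, and put $z_v=\xi_v-p$. A multilinear form of degree $r$ in the $z_v$ has second moment at most $r!\,p^r$ times the sum of its squared coefficients.

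*Microcanonical ensemble.* Put $\Lambda_i=\sum_va_{iv}z_v$ and $Q_i=\sum_{v\ne j}a_{iv}a_{ij}z_vz_j$. Since $z_v^2-\xi_v=-2pz_v-p^2$, we have
$$Y+p^2N=-p\sum_iz_i+\sum_i\frac{z_iQ_i}{pk_i}-2\sum_i\frac{z_i\Lambda_i}{k_i}-2p\sum_i\frac{\Lambda_i}{k_i}+\sum_i\frac{Q_i}{k_i}.$$
Given $G$, the first four terms have second moments at most $p^3N$, $6pN$, $8p^2N$ and $4p^3KN$. The last has second moment at most
$$2p^2\sum_{v\ne j}\sum_{i,i'}\frac{a_{iv}a_{vi'}a_{i'j}a_{ij}}{k_ik_{i'}}.$$
The terms with $i=i'$ contribute at most $N$ to this sum.

For $i\ne i'$, apply Lemma 2 with $E_0=\{iv,vi',i'j\}$. At least $j/4$ nodes $x\le j$ lie outside $\{i,v,i'\}$. Given $E_0\subset G$, each of them is at least as likely as $j$ to be a neighbour of $i$. So the conditional probability of $a_{ij}=1$ is at most $4k_i/j$. These terms therefore have expectation at most
$$4\,\mathbb E\sum_{i,v,i',j}\frac{a_{iv}a_{vi'}a_{i'j}}{k_{i'}\,j}\le4K^2\ell .$$
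Altogether $\mathbb E(Y+p^2N)^2\le C(pN+p^3KN+p^2K^2\ell)=o(p^4N^2)$.

*The estimator.* Put $T=\sum_{i\in\hat V}pk_i$ and $\Delta=2\hat L-T$. Expanding the square in $Y$ gives the identity
$$\frac{|\hat V|^2}{N_{\rm est}}=\frac{\Delta^2-YT}{2\hat L}.$$
The variable $T$ has mean $2p^2L$ and variance at most $2p^3LK$. Also $\Delta=\sum_iz_i\Lambda_i+p\sum_vk_vz_v$, so $\mathbb E\Delta^2\le4p^2L+2p^3LK$.

Since $L\ge N/2$, it follows that $T/(2\hat L)\to1$ and $\Delta^2/(2\hat L)=O(1+pK)=o(p^2N)$ in probability. As $|\hat V|/(pN)\to1$, we obtain $N_{\rm est}/N\to1$.

*Canonical ensemble.* Put $y_{iv}=a_{iv}-q_{iv}$ and $\delta_i=\sum_vq_{iv}z_v$. Then
$$(\kappa_i-pk_i)^2-\kappa_i=\sum_{v\ne j}\xi_v\xi_jy_{iv}y_{ij}+2\sum_v\xi_vy_{iv}(\delta_i-q_{iv})+\Big[\delta_i^2-\sum_v\xi_vq_{iv}^2\Big].$$
The $y_{iv}$ are centred and independent for distinct pairs. So the first part contributes to $Y$ a term of second moment at most $2pN$. Given $\xi_v=1$, we have $\mathbb E(\delta_i-q_{iv})^2\le pk_i$, so the second part contributes a term of second moment at most $8pN$. By Lemma 1(c), the third contribution has mean absolute value at most $2p\sum_{i,v}q_{iv}^2/k_i\le4pK\ell$. All three are $o(p^2N)$ in probability. ∎

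**Corollary 2.** Suppose that all $k_i\ge1$ and $K=O(N^{2/3}/\ell^3)$. The total variation distance between the microcanonical and canonical laws of $(\hat V,\hat G)$ tends to 0 if $pN/N^{2/3}\to0$. It tends to 1 if $pN/N^{2/3}\to\infty$.

*Proof.* The first statement follows from Eqs. (1) and (3) and Pinsker's inequality. The second follows from Theorem 4. ∎

For random regular networks of unknown degree $k$, with $1\le k=O(N^{2/3}/\ell^3)$, this locates the threshold for estimating $N$ with no logarithmic gap. Above $N^{2/3}$, Theorem 4 applies with $w_i=1$.

Below $N^{2/3}$, compare the $k$-regular ensemble on $N$ nodes with the $3k$-regular ensemble on $3N-2$ nodes. Both have $q_{ij}=k/(N-1)$. Sample them with the same expected sample size. By Eq. (3) the two sample sizes are asymptotically the same Poisson variable, and by Corollary 2 the two unlabelled samples are asymptotically indistinguishable.

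## VII. CONCLUSIONS

We have shown that the finiteness of a degree-constrained exchangeable network is invisible in samples of $n\ll(N/\ln N)^{2/3}$ nodes, at every density and for every degree sequence. Beyond $N^{2/3}$ it can be detected in some ensembles, because hard constraints make the sampled degrees slightly less dispersed than Poisson variables. Theorem 1 measures this effect at every sampling probability, up to an error controlled by the maximum degree. The same effect underlies the non-equivalence of the ensembles and the estimator of the network size.

Some questions remain open. We have proved the logistic form of the infinite model only with the bound (13), which weakens as the average degree grows. We do not know whether the logarithms in Theorems 2 and 3 are needed. Finally, the exponent $2/3$ is optimal for the class as a whole, and particular degree distributions can hide the network size in larger samples.

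## References

[1] J. Park and M. E. J. Newman, Phys. Rev. E **70**, 066117 (2004).

[2] S. Chatterjee, P. Diaconis and A. Sly, Ann. Appl. Probab. **21**, 1400 (2011).

[3] D. J. Aldous, J. Multivariate Anal. **11**, 581 (1981); D. N. Hoover, Institute for Advanced Study preprint (1979).

[4] G. Bianconi, *Statistical physics of exchangeable sparse simple networks, multiplex networks and simplicial complexes*, arXiv:2111.04084.

[5] G. Bianconi, *Grand canonical ensembles of sparse networks and Bayesian inference*, arXiv:2204.06466.

[6] A. Volfovsky and E. Airoldi, *Sharp total variation bounds for finitely exchangeable arrays*, arXiv:1407.6092.

[7] S. Lauritzen, A. Rinaldo and K. Sadeghi, *On exchangeability in network models*, arXiv:1709.03885.

[8] S. Lauritzen, A. Rinaldo and K. Sadeghi, *Random networks, graphical models, and exchangeability*, arXiv:1701.08420.

[9] K. Anand and G. Bianconi, Phys. Rev. E **80**, 045102 (2009); **82**, 011116 (2010).

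[10] T. Squartini, J. de Mol, F. den Hollander and D. Garlaschelli, Phys. Rev. Lett. **115**, 268701 (2015).

[11] A. Barvinok and J. A. Hartigan, Random Struct. Algorithms **42**, 301 (2013).

[12] D. Garlaschelli, F. den Hollander and A. Roccaverde, *Covariance structure behind breaking of ensemble equivalence in random graphs*, arXiv:1711.04273.

[13] B. Mehrdad, *Graphs versus loopless digraphs with a given degree sequence, and convergence of uniformly random graphs at every density*, arXiv:2611.02191.

[14] P. Gao, Y. Su and N. Wormald, *Induced subgraphs in sparse random graphs with given degree sequence*, arXiv:1011.3810.

[15] A. Southwell and N. Wormald, *Large induced subgraphs of random graphs with given degree sequences*, arXiv:2303.08339.

[16] P. Gao, M. Isaev and B. McKay, *Sandwiching random regular graphs between binomial random graphs*, arXiv:1906.02886.

[17] L. Chen, A. Karbasi and F. W. Crawford, *Estimating the size of a large network and its communities from a random sample*, arXiv:1610.08473.

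[18] G. Caldarelli, A. Capocci, P. De Los Rios and M. A. Muñoz, Phys. Rev. Lett. **89**, 258702 (2002).

[19] J. Radhakrishnan, J. Combin. Theory Ser. A **77**, 161 (1997).

[20] A. J. Stam, Statist. Neerlandica **32**, 81 (1978).

[21] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, Proc. SODA, 373 (2012).

[22] J. B. S. Haldane, Ann. Eugenics **11**, 179 (1941).

[23] L. Gurvits, Inform. and Comput. **240**, 42 (2015).

[24] W. Hoeffding, Ann. Math. Statist. **27**, 713 (1956).

[25] D. G. Wagner, Bull. Amer. Math. Soc. **48**, 53 (2011).

## APPENDIX: DERIVATION OF THE LOWER BOUND ON $\Sigma$

Here we prove Proposition 1. We may assume $K\ge1$. Let $\mathcal D$ be the number of loopless directed networks in which node $i$ has in-degree and out-degree $k_i$. It suffices to show that
$$\mathcal D\ge e^{2S-2\Omega},\qquad\mathcal N^2\ge\mathcal D\,e^{-CK\ell^2}. \tag{A1}$$

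The first inequality is known. It follows from the method of Gurvits [23] and from Theorem 6.1 of Ref. [13], and we include its short proof. The comparison of directed networks with pairs of networks through closed trails, with parity repaired by merging trails, is due to Mehrdad [13]. The new step is the estimate (A4), which makes the loss proportional to $K$ instead of $N$.

**Directed networks.** Put $\pi_k=k^ke^{-k}/k!$. Hoeffding [24, Theorem 5] proved that a sum of $m$ independent Bernoulli variables with integer mean $k$ equals $k$ with probability at least $\Pr({\rm Bin}(m,k/m)=k)$. Adding null variables and letting $m\to\infty$ gives the lower bound $\pi_k$.

Consequently, every real-rooted polynomial $g$ with nonnegative coefficients satisfies
$$[z^k]g\ge\pi_k\inf_{z>0}g(z)/z^k. \tag{A2}$$
Indeed, suppose $k$ lies strictly between the lowest and highest degrees of $g$, and let $z_0$ be the minimizer. Then $g(z_0z)/g(z_0)$ is the generating function of a Bernoulli sum with mean $k$. In the other cases, let $z\to0$ or $z\to\infty$.

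Now consider
$$f(\mathbf x,\mathbf y)=\prod_{i\ne j}(1-q_{ij}+q_{ij}x_iy_j).$$
Apply Lemma 1(a) to the average of a directed adjacency matrix and its transpose. It shows that the coefficient of $\prod_i(x_iy_i)^{k_i}$ in $f$ is $\mathcal De^{-2S}$. By the weighted arithmetic–geometric mean inequality, $f\ge\prod_i(x_iy_i)^{k_i}$ for positive arguments.

The polynomial $f$ has no zero with all ${\rm Im}\,x_i>0$ and all ${\rm Im}\,y_j<0$. Differentiating, or fixing a variable at a real value, preserves this property or gives the zero polynomial [25, Lemma 2.4]. So we can extract the coefficient one variable at a time, applying Eq. (A2) with the other variables fixed at positive values. This gives $\mathcal De^{-2S}\ge\prod_i\pi_{k_i}^2=e^{-2\Omega}$.

**Reduction to permutations.** Let $B$ be a network with $\deg_B(v)\le k_v$ for all $v$, and put $d_v=k_v-\deg_B(v)$. Let $\mathcal V_B$ contain $d_v$ copies of each node $v$, and write $\bar x$ for the node of which $x$ is a copy.

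A permutation $\sigma$ of $\mathcal V_B$ is *admissible* if the pairs $\{\bar x,\overline{\sigma x}\}$, $x\in\mathcal V_B$, are distinct, are not loops, and are not links of $B$. These pairs form a network $H_\sigma$. Let $\mathcal A_B$ be the set of admissible permutations, and let $\mathcal A_B^{\rm ev}$ be those whose cycles all have even length. With $\omega_B=\prod_v(d_v!)^{-2}$, we have
$$\mathcal D=\sum_B\omega_B|\mathcal A_B|,\qquad\mathcal N^2=\sum_B\omega_B|\mathcal A_B^{\rm ev}|. \tag{A3}$$

For the first identity, let $B$ consist of the reciprocated pairs of a directed network. The heads and tails of the other arcs can be assigned to copies in $1/\omega_B$ ways, and each assignment gives an admissible permutation.

For the second, take two networks with degrees $\mathbf k$ and let $B$ be their intersection. Their remaining links lift in $1/\omega_B$ ways to a red and a blue perfect matching of $\mathcal V_B$. The union of these matchings consists of even cycles of length at least 4. Each such cycle has two alternating colourings and two orientations, which proves the identity.

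**Admissible permutations have few cycles.** Fix $B$ with $\mathcal A_B\ne\emptyset$, and take $\sigma$ uniform in $\mathcal A_B$. Let $c_r$ count the cycles with length in $[2^r,2^{r+1})$. We claim that
$$\mathbb Ec_r\le20(4K+3)\quad\text{for all }r. \tag{A4}$$

Let $U$ be the union of these cycles, and let $u_v$ be the number of copies of $v$ in $U$. If $x$ and $y$ lie in different cycles, then $\sigma\circ(x\,y)$ merges the two cycles. It replaces the pairs $\{\bar x,\overline{\sigma x}\}$ and $\{\bar y,\overline{\sigma y}\}$ by $\{\bar x,\overline{\sigma y}\}$ and $\{\bar y,\overline{\sigma x}\}$.

Let $M_1$ count the ordered pairs $(x,y)\in U^2$ in different cycles whose merger is admissible. Let $M_0$ count the ordered pairs in a common cycle, including those with $x=y$.

A merger with $\bar x=\bar y$ is always admissible, so $\sum_vu_v^2\le M_0+M_1$. A merger can fail only if a new pair is a loop or a link of $\Gamma=B\cup H_\sigma$. The degrees of $\Gamma$ are at most $2K$, and $\sigma$ permutes $U$. So the number of failing ordered pairs is at most
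$$2\sum_v\ \sum_{v'=v\text{ or }vv'\in\Gamma}u_vu_{v'}\le2(2K+1)\sum_vu_v^2 .$$
It follows that
$$4^rc_r^2\le|U|^2\le(4K+3)(M_0+M_1).$$

Clearly $M_0\le4^{r+1}c_r$. The map $(\sigma,x,y)\mapsto(\sigma\circ(x\,y),x,y)$ is injective. For a pair counted by $M_1$, it places $x$ and $y$ in a common cycle, of length in $[2^{r+1},2^{r+2})$, of an admissible permutation. Hence $\mathbb EM_1\le4^{r+2}\mathbb Ec_{r+1}$, and
$$(\mathbb Ec_r)^2\le(4K+3)\big(4\,\mathbb Ec_r+16\,\mathbb Ec_{r+1}\big).$$
Choosing $r$ to maximize $\mathbb Ec_r$ proves Eq. (A4).

Since $|\mathcal V_B|\le N^2$, only $O(\ell)$ values of $r$ occur. By Markov's inequality, at least half of every $\mathcal A_B$ has at most $c^*=\lceil CK\ell\rceil$ cycles.

**Removing the odd cycles.** Start from $(B,\sigma)$ with at most $c^*$ cycles. While an odd cycle remains, make one of the following moves, resolving all choices by a fixed rule.

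If two cycles contain copies of the same node, merge them at these copies.

Otherwise, distinct cycles use disjoint sets of nodes, and no link of $H_\sigma$ joins two of them. Since $|\mathcal V_B|=2L-2|B|$ is even, there are two odd cycles. Take $x_0$ in one and $y_0$ in the other. The sequence $(\sigma^mx_0,\sigma^{-m}y_0)$ has odd period, so membership of the corresponding node pairs in $B$ cannot alternate. Hence there are $x$ and $y$, one in each cycle, such that $\{\bar x,\overline{\sigma y}\}$ and $\{\overline{\sigma x},\bar y\}$ are both outside $B$ or both in $B$.

- If both are outside $B$, the merger $\sigma\circ(x\,y)$ is admissible, and we make it.
- If both are in $B$, replace them in $B$ by $\{\bar x,\overline{\sigma x}\}$ and $\{\bar y,\overline{\sigma y}\}$. The degrees of $B$ do not change. The merger is admissible for the new $B$, and we make it.

Each move preserves $\mathcal V_B$ and $\omega_B$ and reduces the number of cycles by one. It can be undone from $(x,y)$ and one further bit, so in at most $2N^4$ ways. After at most $c^*$ moves all cycles are even. By Eq. (A3),
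$$\tfrac12\mathcal D\le(2N^4)^{c^*+1}\,\mathcal N^2 .$$
This is the second inequality in Eq. (A1), and Proposition 1 follows. ∎
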